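# A Short Proof of the Time-Dependent Bid Price Bound in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunnumkal and Topaloglu obtain time-dependent bid prices by relaxing the capacity constraints of the network revenue management dynamic program. For a finite horizon with independent requests, they prove that the best such relaxation is computed by a compact linear program, and that its value lies between the optimal expected revenue and the value of the deterministic linear program. We give a short proof of this result in full, including the closed form of the relaxed value functions. The proof rests on one identity, which expresses the constraints of the compact program as expected capacity slacks and holds even for policies that oversell. Beyond this identity, it uses only the principle of optimality and linear programming duality. The same argument recovers their decomposition bounds and gives a sufficient condition for strict improvement over the deterministic linear program.

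---

A bid price policy charges an itinerary for the seats it uses and accepts a request when seats are available and the fare covers the charge. The classical charges are dual variables of the deterministic linear program of Simpson (1989) and Williamson (1992). They stay constant over the booking horizon unless the program is solved again.

Kunnumkal and Topaloglu (2010), hereafter KT, derive charges that vary with time. They attach multipliers $\alpha$ to the capacity constraints of the dynamic program and solve the relaxed program in closed form. Their main result is the chain

$$V_1(c)\;\le\;\min_{\alpha\ge0}V_1^\alpha(c)\;=\;\hat\zeta\;\le\;\hat Z .$$

From left to right, the terms are the optimal expected revenue, the best relaxed value, the value of a compact linear program and the value of the deterministic linear program. Their proof uses two backward inductions, an auxiliary linear program, an explicit dualization, an elimination of variables and an aggregation of constraints.

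In this paper, we keep the aggregation and replace the other steps by one observation. The reward of any policy in the relaxed dynamic program is the Lagrangian of the compact linear program, evaluated at the sale probabilities of that policy. The relaxed value is therefore the dual function of the compact program, and every part of the result can be read from this fact.

Our ingredients have precedents. Averaging the decisions of an optimal policy to obtain a feasible point of a linear program is a standard device; see Gallego and van Ryzin (1997) for fluid bounds of this kind. The closest instance that we know is in Li, Rusmevichientong and Topaloglu (2024), who apply it to a program with conditional capacity constraints. KT themselves interpret their constraints through conditional expectations, after deriving them, and they credit the aggregation step to Adelman (2007). The general link between restricted multipliers and constraints in conditional expectation is known in stochastic control; see Proposition 1 in Pacaud, Carpentier, Chancelier and Leclère (2017). Our simplification comes from averaging all policies, including those that oversell, so that one calculation handles both the original and the relaxed dynamic program.

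The paper makes three contributions. 1) We prove the main result of KT under their assumptions and without using any of their propositions. 2) We bound $\hat Z-\hat\zeta$ from below, which gives a sufficient condition for the last inequality to be strict. 3) We recover the other bounds of KT in a few lines.

Section 1 sets up the model. Section 2 contains the entire proof of the main result. Sections 3 and 4 treat strictness and the other bounds. Section 5 compares the proof with earlier ones. Numbered references to KT follow their manuscript of July 16, 2009.

## 1 PROBLEM FORMULATION

There are finite sets $\mathcal L$ of flight legs and $\mathcal J$ of itineraries, and the time periods are $\mathcal T=\{1,\dots,\tau\}$. Leg $i$ has capacity $c_i\in\mathbb Z_+$. A sale of itinerary $j$ earns $f_j$ and uses $a_{ij}\in\mathbb Z_+$ units of leg $i$. We write $a_j=(a_{ij})_{i\in\mathcal L}$. One request arrives in each period, independently of the other periods, and in period $t$ it is for itinerary $j$ with probability $p_{jt}$. Thus $\sum_jp_{jt}=1$. A dummy itinerary with no fare and no consumption represents the absence of a request.

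Let $u_j=1$ mean that a request for $j$ would be accepted. With remaining capacities $x$, the feasible decisions are $\mathcal U(x)=\{u\in\{0,1\}^{\mathcal J}: a_{ij}u_j\le x_i\ \ \forall\, i,j\}$. The value functions satisfy

$$V_t(x)=\max_{u\in\mathcal U(x)}\ \sum_jp_{jt}\big[f_ju_j+V_{t+1}(x-u_ja_j)\big].\tag{1}$$

For multipliers $\alpha=(\alpha_{ijt})\ge0$, the relaxation of KT is

$$V^\alpha_t(x)=\max_{u\in\{0,1\}^{\mathcal J}}\ \sum_jp_{jt}\Big[f_ju_j+\sum_i\alpha_{ijt}(x_i-a_{ij}u_j)+V^\alpha_{t+1}(x-u_ja_j)\Big],\tag{2}$$

in which capacities may become negative. The boundary conditions are $V_{\tau+1}=V^\alpha_{\tau+1}=0$.

To write the compact linear program, let $\mathcal Y$ be the box $\{y: 0\le y_{jt}\le p_{jt}\ \ \forall\, j,t\}$ and define the affine functions

$$F(y)=\sum_{j,t}f_jy_{jt},\qquad S_{ijt}(y)=p_{jt}\Big[c_i-\sum_{s<t}\sum_{k\in\mathcal J}a_{ik}y_{ks}\Big]-a_{ij}y_{jt}.$$

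Problem (13)–(16) of KT and the deterministic linear program are, respectively,

$$\hat\zeta=\max\big\{F(y):\ y\in\mathcal Y,\ S(y)\ge0\big\},\tag{3}$$

$$\hat Z=\max\Big\{\sum_jf_jw_j:\ \sum_ja_{ij}w_j\le c_i\ \ \forall\, i,\quad 0\le w_j\le\sum_tp_{jt}\ \ \forall\, j\Big\}.\tag{4}$$

Zero is feasible in both. Finally, let

$$r_{it}=\sum_{s\ge t}\sum_jp_{js}\alpha_{ijs},\qquad b_{ijt}=a_{ij}(\alpha_{ijt}+r_{i,t+1}),$$

with $r_{i,\tau+1}=0$. Both depend on $\alpha$, and $r_{i,t+1}$ is the bid price that KT use for leg $i$ in period $t$.

We use two textbook facts.

*Principle of optimality.* In a finite-horizon dynamic program with finitely many actions and independent, finitely supported disturbances, the optimality equation gives the maximum total expected reward over all policies that choose allowed actions as functions of the past (Puterman 1994, Chapter 4).

*Linear programming duality.* If $F$ and $S$ are affine, $\mathcal Y$ is a bounded box and some $y\in\mathcal Y$ has $S(y)\ge0$, then

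$$\max\{F(y):y\in\mathcal Y,\ S(y)\ge0\}=\min_{\alpha\ge0}\,\max_{y\in\mathcal Y}\,\{F(y)+\alpha\cdot S(y)\}.$$

The minimum is attained, and the minimizers are the optimal dual multipliers of the constraints $S(y)\ge0$ (Bertsimas and Tsitsiklis 1997, Chapter 4).

## 2 UPPER BOUNDS FROM EXPECTED SLACKS

The following proposition is the main result of KT. It combines their Propositions 1, 2, 3 and 5.

**Proposition 1** *We have*

$$V_1(c)\le\min_{\alpha\ge0}V_1^\alpha(c)=\hat\zeta\le\hat Z,$$

*and the minimizers are the optimal dual multipliers of the constraints $S(y)\ge0$ in (3). Moreover, for all $\alpha\ge0$, $t\in\mathcal T$ and $x\in\mathbb Z_+^{\mathcal L}$,*

$$V_t(x)\le V^\alpha_t(x)=\sum_ir_{it}x_i+\sum_{s\ge t}\sum_jp_{js}\Big[f_j-\sum_ib_{ijs}\Big]^+ .\tag{5}$$

**Proof** Consider any policy that chooses $u_t\in\{0,1\}^{\mathcal J}$ as a function of the requests before period $t$, whether or not it respects the capacities. Let $x_t$ be its remaining capacities at the start of period $t$, and let $y_{jt}$ be the probability that it sells itinerary $j$ in period $t$. By independence, $y_{jt}=p_{jt}\,\mathbb E\{u_{jt}\}$, so $y\in\mathcal Y$. The bracket in the definition of $S_{ijt}(y)$ is $\mathbb E\{x_{it}\}$. Hence

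$$S_{ijt}(y)=p_{jt}\,\mathbb E\{x_{it}-a_{ij}u_{jt}\}.\tag{6}$$

The policy therefore earns $F(y)+\alpha\cdot S(y)$ in expectation in (2). This affine function attains its maximum over $\mathcal Y$ at a vertex, and each vertex comes from a policy whose decisions are fixed in advance. Thus

$$V_1^\alpha(c)=\max_{y\in\mathcal Y}\{F(y)+\alpha\cdot S(y)\}.\tag{7}$$

Duality now gives $\min_{\alpha\ge0}V_1^\alpha(c)=\hat\zeta$ and identifies the minimizers.

An optimal policy for (1) always has $a_{ij}u_{jt}\le x_{it}$. By (6), its $y$ is feasible in (3), so $V_1(c)=F(y)\le\hat\zeta$.

If $y$ is feasible in (3) and $w_j=\sum_ty_{jt}$, then $c_i-\sum_ja_{ij}w_j=\sum_jS_{ij\tau}(y)\ge0$. So $w$ is feasible in (4) with the same objective value, and $\hat\zeta\le\hat Z$.

Finally, collecting the coefficient of each $y_{jt}$ gives

$$\sum_{j,t}\alpha_{ijt}S_{ijt}(y)=r_{i1}c_i-\sum_{j,t}b_{ijt}y_{jt}.\tag{8}$$

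The maximum in (7) therefore takes $y_{jt}=p_{jt}$ when $f_j>\sum_ib_{ijt}$ and $y_{jt}=0$ otherwise. Together with $V_1(c)\le\hat\zeta\le V_1^\alpha(c)$, this proves (5) for $(t,x)=(1,c)$. Any other $(t,x)$ is the initial state of the instance with periods $t,\dots,\tau$ and capacities $x$. $\square$

KT also compute $\hat\zeta$ through their problem (8)–(12). That problem minimizes the right side of (5) at $(1,c)$, with a variable for each $r_{it}$ and for each positive part. Its value is therefore $\hat\zeta$ as well.

## 3 STRICTNESS OF THE IMPROVEMENT

The aggregation in Section 2 used only the last period. Using it in every period shows how much capacity problem (3) must leave unsold. Let $q_{it}=\sum_{j:\,a_{ij}=0}p_{jt}$ be the probability that the request in period $t$ avoids leg $i$. Let $\hat\mu$ be any vector of optimal dual multipliers of the capacity constraints in (4).

**Proposition 2** *We have $\hat Z-\hat\zeta\ge\sum_i\hat\mu_i\,c_i\prod_{t\in\mathcal T}q_{it}$. In particular, $\hat\zeta<\hat Z$ if some leg has $\hat\mu_ic_i>0$ and $q_{it}>0$ for all $t$.*

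**Proof** Let $y$ be optimal in (3) and put $m_{it}=c_i-\sum_{s<t}\sum_ka_{ik}y_{ks}$ for $t=1,\dots,\tau+1$. Since $S(y)\ge0$,

$$m_{i,t+1}=\sum_jS_{ijt}(y)\ge\sum_{j:\,a_{ij}=0}S_{ijt}(y)=q_{it}\,m_{it}.$$

Hence $m_{i,\tau+1}\ge c_i\prod_tq_{it}$. By duality, $\hat Z$ is the maximum of $\sum_jf_jw_j+\sum_i\hat\mu_i(c_i-\sum_ja_{ij}w_j)$ over $0\le w_j\le\sum_tp_{jt}$. Taking $w_j=\sum_ty_{jt}$ gives $\hat Z\ge\hat\zeta+\sum_i\hat\mu_im_{i,\tau+1}$. $\square$

The lower bound is often very small, but it can be attained. Take one seat, $\tau\ge3$, and one itinerary with unit fare that is requested with probability $1/2$ in each period. Then $\hat Z=\hat\mu=1$ and $V_1(c)=1-2^{-\tau}$, so Propositions 1 and 2 force $\hat\zeta=1-2^{-\tau}$. In the opposite direction, Kunnumkal and Talluri (2016) limit how much affine approximations can improve on the deterministic linear program.

## 4 DECOMPOSITION AND AFFINE BOUNDS

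KT also compare their bound with decompositions by leg, building on Zhang and Adelman (2009) and Topaloglu (2009). Let $\mathcal Y_i\subseteq\mathcal Y$ be the finite set of vectors $y$ produced by policies that always satisfy $a_{ij}u_{jt}\le x_{it}$ for the single leg $i$. By the principle of optimality, the dynamic program for that leg with fares $g=(g_{jt})$ has value

$$\nu_i(g)=\max_{y\in\mathcal Y_i}g\cdot y .$$

We write $b_l=(b_{ljt})_{j,t}$ and regard $f$ as an array that is constant in $t$. A fare allocation is a family of arrays $\beta=(\beta_l)_{l\in\mathcal L}$ with $\sum_l\beta_l=f$.

**Proposition 3** *For every $\alpha\ge0$ and $i\in\mathcal L$, with the infimum taken over fare allocations,*

$$V_1(c)\le\inf_\beta\sum_l\nu_l(\beta_l)\le\nu_i\Big(f-\sum_{l\ne i}b_l\Big)+\sum_{l\ne i}r_{l1}c_l\le V_1^\alpha(c).$$

**Proof** The vector $y$ of an optimal policy lies in every $\mathcal Y_l$ and satisfies $V_1(c)=\sum_l\beta_l\cdot y$. This gives the first inequality.

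By (6) and (8), we have $b_l\cdot y\le r_{l1}c_l$ for all $y\in\mathcal Y_l$. The second inequality follows by taking $\beta_l=b_l$ for $l\ne i$ and $\beta_i=f-\sum_{l\ne i}b_l$.

For this $\beta_i$ and any $y\in\mathcal Y_i$,

$$\beta_i\cdot y=b_i\cdot y+\Big(f-\sum_lb_l\Big)\cdot y\le r_{i1}c_i+\sum_{j,t}p_{jt}\Big[f_j-\sum_lb_{ljt}\Big]^+,$$

and (5) gives the third inequality. $\square$

Since $\alpha$ is arbitrary, the proposition applies from any starting period and state. It therefore contains Propositions 4, 6 and 7 of KT.

Their Proposition 8 concerns the linear program of Adelman (2007). This program minimizes $W_1(c)$ over affine functions $W_t$, with $W_{\tau+1}=0$, subject to

$$W_t(x)\ge\sum_jp_{jt}\big[f_ju_j+W_{t+1}(x-u_ja_j)\big]$$

for all $t\in\mathcal T$, $x\in\{0,\dots,\max_ic_i\}^{\mathcal L}$ and $u\in\mathcal U(x)$. The functions $V_t^\alpha$ are affine by (5). They are feasible by (2), because the multiplier terms are nonnegative on $\mathcal U(x)$. The value of Adelman's program is thus at most $\hat\zeta$.

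## 5 OTHER APPROACHES FOR PROVING THE BOUND

### 5.1 Backward Induction and Explicit Dualization

KT find the closed form by one induction and prove the upper bound by another. They then show that minimizing the closed form is equivalent to a linear program, write out its dual, and eliminate a family of dual variables to reach (3). In Section 2, identity (7) replaces this sequence. The principle of optimality and duality, which KT also use, remain the only outside tools.

### 5.2 Approximate Linear Programming

Adelman (2007) shows that his program lies between $V_1(c)$ and $\hat Z$. When $a_{ij}\in\{0,1\}$, Tong and Topaloglu (2014) reduce it to a compact program using network flow structure, and Vossen and Zhang (2015) give another proof. These reductions are further results that we do not reprove. As a route to Proposition 1, they pass through a program of exponential size and an integrality argument. Section 2 needs neither, and it allows any nonnegative integer consumptions.

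### 5.3 Averaging an Optimal Policy

For their model with dependent demands, Li, Rusmevichientong and Topaloglu (2024, Section 3) describe three separate proofs of a fluid bound. One uses Lagrange multipliers, one uses linear value function approximations, and one builds a feasible solution from the optimal policy. The last approach is the shortest that we know for the isolated inequality $V_1(c)\le\hat\zeta$, with $\hat\zeta$ defined by (3). Our proof of that inequality is the same argument, and we claim no improvement on it.

That argument alone says nothing about $V^\alpha_t$ or its bid prices. Completing it to Proposition 1 by the existing methods still requires the induction for the closed form, the auxiliary linear program and its dualization. These steps become unnecessary once (6) is applied to policies that oversell, because such policies reach every vertex of $\mathcal Y$ and give (7).

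## 6 CONCLUSIONS

Under independent requests, the relaxed value of Kunnumkal and Topaloglu is the dual function of their compact linear program. One expectation identity shows this, and their upper bound, closed form and comparison with the deterministic linear program follow directly. The same calculation yields their decomposition bounds and a sufficient condition for strict improvement. Our results concern bounds on the optimal expected revenue and do not address the revenue earned by the resulting bid price policies.
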